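# Smoothness-Aware Compression without Smoothness Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothness matrices can greatly reduce the communication cost of distributed optimization. Wang, Safaryan and Richtárik (2022) showed how to combine them with any unbiased compressor, provided that each node computes its matrix and sends it to the server before training. We ask whether this first message is ever worth sending, and prove that, up to a constant factor, it is not. Any unbiased compression scheme in which a node sends advice to the server can be matched by one in which the node sees only the vectors to be compressed. The loss in total bits is an absolute constant factor and $O(1)$ bits per round. Specializing to matrix smoothness, we give a polynomial-time quantizer that is order-optimal for every spectrum, in the worst case over eigenvectors, even against nodes that know their matrix and all future gradients. Finally, we obtain the communication rates of DIANA+ and ADIANA+ without anyone knowing a smoothness matrix.

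## 1 Introduction

When training data is spread over many machines, moving gradients to a server often costs more than computing them. A common remedy is unbiased compression, as in QSGD (Alistarh et al., 2017), DIANA (Mishchenko et al., 2019) and ADIANA (Li et al., 2020).

**1.1. Distributed training.** A server and $n$ nodes solve

$$\min_{x\in\mathbb R^d} F(x):=f(x)+R(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where node $i$ holds $f_i$ and $R$ is a regularizer. We count the bits sent from the nodes to the server. Throughout, $\log$ is in base 2, $\log_+=\max(\log,0)$, and $C$ denotes absolute constants.

**1.2. Smoothness-aware compression.** A scalar smoothness constant treats all directions alike, while a matrix need not.

**Definition 1 (Matrix smoothness).** Let $D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. A matrix $\mathbf L\succeq0$ is a *smoothness matrix* of $\phi$ if $D_\phi(x,y)\le\frac12\|x-y\|_{\mathbf L}^2$ for all $x,y$.

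Safaryan et al. (2021) proposed to sparsify $\mathbf L_i^{\dagger1/2}\nabla f_i(x)$ and let the server multiply the result by $\mathbf L_i^{1/2}$. Wang et al. (2022) extended this to any unbiased compressor $\mathcal C$. Their rates depend on $\mathcal L(\mathcal C,\mathbf L)$, the least $\mathcal L$ with $\mathbb E\|\mathcal C(x)-x\|_{\mathbf L}^2\le\mathcal L\|x\|^2$ for all $x$. For their quantizer with varying steps and communication budget $\beta$, it is at most $\operatorname{tr}\mathbf L/\beta$. In effect, the trace replaces $d\lambda_{\max}(\mathbf L)$.

**1.3. The price of awareness.** Each node must know its matrix, which is difficult beyond generalized linear models. It must also upload the matrix, and a dense one is as large as $d$ uncompressed gradients. Wang et al. note both issues. They suggest estimating the matrix during preprocessing and uploading a structured over-approximation.

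Their own quantizer hints that less is needed. For diagonal $\mathbf L$, its optimal steps are proportional to $\mathbf L_{jj}^{-1/2}$, while its decoder multiplies by $\mathbf L_{jj}^{1/2}$. The two cancel, and the decoded vector lies on an ordinary uniform grid.

*Is there any family of smoothness matrices, and any way of encoding them, for which knowing and sending the matrix saves more than a constant factor in total communication?*

**Table 1.** Total uplink communication, up to constants. Here $\tau_0=\max_i\operatorname{tr}\mathbf L_i$, the number $\tau\ge\tau_0$ is arbitrary, and $\Gamma_\tau$ is defined in (6). The constants $L,L_{\max},\mu$ are those of Section 5, and $\mathbf L$ is a smoothness matrix of $f$. The DIANA+ entry relies on Assumption 3 of Wang et al. The ADIANA and ADIANA+ entries are for their high-compression regimes.

| Method | Needs $\mathbf L_i$ | One-time cost | Coefficient of $\log\frac1\varepsilon$ |
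|---|---|---|---|
| ADIANA (He et al., 2023) | no | none | $nd+d\sqrt{nL_{\max}/\mu}$ floats |
| CORE-GD (Yue et al., 2023) | no | none | $n\operatorname{tr}\mathbf L/\mu$ floats |
| DIANA+ (Wang et al., 2022) | yes | upload of all $\mathbf L_i$ | $nd+(nL+\tau_0)/\mu$ bits |
| ADIANA+ (Safaryan et al., 2021) | yes | upload of all $\mathbf L_i$ | $nd+\sqrt{nd\tau_0/\mu}$ floats |
| **Theorem 4, $\theta=1/2$** | **no** | $\sum_i\Gamma_\tau(\mathbf L_i)$ bits | $nd+\tau/\mu$ bits |
| **Theorem 4, tuned $\theta$** | **no** | $\sum_i\Gamma_\tau(\mathbf L_i)$ bits | $nd+\sqrt{nd\tau/\mu}$ bits |

## 2 Summary of Contributions

**2.1. Advice can always be removed.** The answer to the question is no, and the reason is not specific to matrices. Suppose a node may send any description of its data, revise it later, and use any unbiased compressor determined by it. Our main result, Theorem 1, matches the total cost of such a scheme without the description.

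**2.2. An optimal polynomial-time quantizer.** Theorem 1 is an existence result. For general dense matrices we give an explicit quantizer that learns its own basis and steps (Theorem 2). A matching lower bound determines, for every spectrum, the total cost of reaching a prescribed value of $\mathcal L$ (Theorem 3).

**2.3. A distributed method.** We build an accelerated proximal method around these compressors (Theorem 4). It needs no assumption on encoding lengths, and can use $\widetilde\Omega(\sqrt d)$ times fewer bits than the ADIANA bound.

**2.4. Relation to earlier work.** The closest antecedent of Theorem 1 is zero-delay lossy coding of individual sequences (Linder and Lugosi, 2001; Weissman and Merhav, 2002; György and Neu, 2014). That work bounds the excess distortion at a fixed rate. Its encoder runs an experts algorithm and tells the decoder which expert to use.

This approach is too expensive here. Among $2^\ell$ candidates, an encoder may change its mind about $\ell$ times and pay up to $\ell$ bits each time. We need an overhead of order $\ell$, not $\ell^2$. We obtain it by letting the server run the experts algorithm on lossy messages.

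## 3 Removing the Advice from General Compressors

**3.1. The model.** We normalize the variance to one. Variance $\sigma^2$ is obtained by compressing $z/\sigma$.

**Definition 2 (Compressors).** A *compressor* encodes any $z\in\mathbb R^d$ as a word of a prefix code and decodes it into $\hat z$ with

$$\mathbb E\hat z=z,\qquad \mathbb E\|\hat z-z\|^2\le1.\tag{2}$$

The two sides may share random numbers, on which the code may depend. The expected length $b(z)$ is finite.

A *stream compressor* does the same for $z_1,z_2,\dots$ in turn, with memory on both sides and fresh randomness in each round. Each input may depend on everything that happened earlier, and (2) holds conditionally on the past and the current input.

**Definition 3 (Scheme with advice).** A *scheme with advice* consists of a countable set $\mathcal A$ of states, an initial state $a_0$, and a compressor with length function $b_a$ for each $a\in\mathcal A$. The node can move the server from $a$ to $a'$ by sending $\ell(a'|a)\in[0,\infty]$ bits, where $0<\sum_{a'}2^{-\ell(a'|a)}\le1$ for each $a$.

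A one-time upload is the case $\ell(a|a_0)=\ell(a)$ and $\ell(a|a)=0$ for $a\ne a_0$. The definition also allows a node to resend its matrix or to correct it gradually.

**Theorem 1.** *For every scheme with advice there is a stream compressor, which sees only the inputs, with the following property. Let $(z_t,a_t)_{t\le T}$ be any random sequence in which each pair is chosen before the randomness of its round is drawn. Then*

$$\mathbb E[\text{total bits}]\le C\sum_{t=1}^T\mathbb E\big[1+\ell(a_t|a_{t-1})+b_{a_t}(z_t)\big].$$

The constant does not depend on the scheme, the dimension or the horizon. If the inputs are fixed in advance, the states may be chosen with hindsight.

**3.2. The construction.** We first replace each compressor by a codebook that is good at all scales.

**Lemma 1.** *For each state $a$ there is a countable set $Y_a\subset\mathbb R^d$, with a prefix code of lengths $|y|$, such that*

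$$r_j^a(z):=\min_{y\in Y_a}\big\{|y|+4^j\|y-z\|^2\big\}$$

*satisfies, for all $z$ and all integers $J\ge0$,*

$$G_J^a(z):=\sum_{j\ge J}2^{J-j}r_j^a(z)\le C\big(B+2^J\sqrt B\big),\qquad B:=1+b_a(z).\tag{3}$$

Both sides keep a distribution $\pi$ on $\mathcal A$, initially concentrated on $a_0$. Let $P(a'|a)\propto2^{-\ell(a'|a)}$ be the normalized transition kernel, and put

$$r_j(z):=-\log\sum_a\pi(a)2^{-r_j^a(z)},\qquad G_J(z):=\sum_{j\ge J}2^{J-j}r_j(z).$$

The subroutine $\mathrm{Approx}(j)$ uses a fresh shared sequence of independent samples from $\pi$. The node accepts a sample $a$ with probability $2^{-r_j^a(z)}$. It sends the position of the first accepted sample in the Elias gamma code, followed by the name of a point $y\in Y_a$ attaining $r_j^a(z)$. The subroutine returns $y$.

> **Algorithm 1: Compression without advice** (one round, input $z$)
>
> 1. Replace $\pi$ by $\pi P$.
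> 2. Send in unary the least $J\ge1$ with $6G_J(z)\le4^J$.
> 3. Draw a shared $N\ge J$ with $\Pr(N=j)=2^{J-j-1}$. Run $y_j=\mathrm{Approx}(j)$ for each $j\in\{J,N,N+1\}$.
> 4. Output $\hat z=y_J+2^{N+1-J}(y_{N+1}-y_N)$.
> 5. Draw a shared $N'\ge J-1$ with $\Pr(N'=j)=2^{J-j-2}$. Run $y=\mathrm{Approx}(N'+4)$.
> 6. Multiply each $\pi(a)$ by $2^{-r^a_{N'+1}(y)}$ and normalize.

Step 4 is randomized multilevel debiasing (Rhee and Glynn, 2015), applied to gradient compression by Zukerman et al. (2025). Sending the position of an accepted sample follows Harsha et al. (2010). Steps 1 and 6 are exponential weights with a Markov prior (Vovk, 1999).

The new ingredient is the choice of scales in steps 5 and 6. The server never sees $z$, so it must score the states on an approximation. At a single scale, the resulting error is controlled only by the cost of a finer scale. The geometric law of $N'$ closes this recursion: moving four scales finer multiplies the average cost by at most $2^4$ and divides the error coefficient by $4^4$. Consequently, an expensive round raises, in expectation, the log-weight of every state that would have been cheap.

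## 4 Quantization without Smoothness Matrices

**4.1. Competing with any encoding of the matrix.** We begin with the cost of a round when both sides know a matrix.

**Lemma 2.** *For every $\mathbf N\succ0$ there is a compressor $\mathcal Q_{\mathbf N}$ with $b(z)\le C\big(1+\operatorname{tr}\mathbf N\,\|z\|^2_{\mathbf N^{-1}}\big)$.*

For a nonzero $\mathbf M\succeq0$, define

$$c_{\mathbf M}(z):=\operatorname{tr}\mathbf M\cdot z^\top\Big(\mathbf M+\frac{\operatorname{tr}\mathbf M}{d}\mathbf I\Big)^{-1}z.\tag{4}$$

Then $c_{\mathbf M}(z)\le d\|z\|^2$. If $0\preceq\mathbf L\preceq\mathbf M$ and $z\in\operatorname{range}\mathbf L$, then also $c_{\mathbf M}(z)\le\operatorname{tr}\mathbf M\,\|z\|^2_{\mathbf L^\dagger}$.

**Definition 4.** A stream compressor is *$\ell$-competitive* if, for all input sequences and all $\mathbf M$ in the domain of $\ell$,

$$\mathbb E[\text{total bits}]\le C\Big(T+\ell(\mathbf M)+\sum_{t=1}^T\mathbb E\,c_{\mathbf M}(z_t)\Big).\tag{5}$$

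Applying Theorem 1 to the compressors $\mathcal Q_{\mathbf M+(\operatorname{tr}\mathbf M/d)\mathbf I}$ gives the following.

**Corollary 1.** *For every prefix code of positive semidefinite matrices, with lengths $\ell$, there is an $\ell$-competitive stream compressor.*

This covers diagonal, block-diagonal, low-rank and Kronecker-factored matrices, and any other format with a finite description.

**4.2. A polynomial-time quantizer.** For general matrices, the relevant description length is

$$\Gamma_\tau(\mathbf M):=d\sum_{j=1}^d\log_+\frac{d\lambda_j(\mathbf M)}{\tau},\qquad \ell_*(\mathbf M):=\Gamma_{\operatorname{tr}\mathbf M}(\mathbf M).\tag{6}$$

Given $\mathbf L$ and $\tau\ge\operatorname{tr}\mathbf L$, raise the smallest eigenvalues of $\mathbf L$ to a common level until the trace is $\tau$. That level is at most $\tau/d$. Hence the resulting matrix $\mathbf L^{(\tau)}\succeq\mathbf L$ satisfies $\ell_*(\mathbf L^{(\tau)})=\Gamma_\tau(\mathbf L)$.

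Both sides now keep a matrix $\mathbf V$, initially $\mathbf I$, and put

$$\psi(\mathbf V):=\operatorname{tr}(\mathbf V^{1/2}-\mathbf I),\qquad \mathbf H=\mathbf H(\mathbf V):=d\mathbf V^{-1}+\psi(\mathbf V)\mathbf V^{-1/2}.$$

> **Algorithm 2: Quantization with learned steps** (one round, input $z$)
>
> 1. Set $\bar\beta=1$. Repeat steps 2 and 3 until $\bar\beta=0$.
> 2. Record $\mathbf V$ and $h=\|z\|_{\mathbf H}^2$. Set $\beta=\min(\bar\beta,d/h)$, with $d/0=\infty$, and subtract $\beta$ from $\bar\beta$.
> 3. With probability $\beta h/d$, make an *update*. Write $w=\sqrt{d/h}\,z$ in the eigenbasis of $\mathbf V$, and round coordinate $j$ toward zero with step $\frac1{20}\mathbf H_{jj}^{-1/2}$. Send the result $\hat w$, and replace $\mathbf V$ by $\mathbf V+\hat w\hat w^\top$.
> 4. Send in unary which recorded $\mathbf V$ had the least $h$. Compress $z$ with $\mathcal Q_{\mathbf H(\mathbf V)^{-1}}$ for that matrix.

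The matrix $\mathbf H$ is the gradient of $d\ln\det\mathbf V+\psi(\mathbf V)^2$. This function combines the potentials of the online Newton step (Hazan et al., 2007) and full-matrix AdaGrad (Duchi et al., 2011). Step 3 resembles online row sampling (Cohen et al., 2016).

**Theorem 2.** *Algorithm 2 is an $\ell_*$-competitive stream compressor. It uses one eigendecomposition per update and $\operatorname{poly}(d)$ further operations per bit sent.*

**4.3. Optimality.** Fix $\Lambda=\operatorname{Diag}(\lambda_1\ge\dots\ge\lambda_d\ge0)$ and a variance level $\mathcal L$ with $0<\lambda_1\le\mathcal L\le\operatorname{tr}\Lambda$. An *instance* consists of a matrix $\mathbf L$ with spectrum $\Lambda$ and inputs $z_t=\mathbf L^{1/2}x_t/\sqrt{\mathcal L}$ with $\|x_t\|\le1$, for $t\le T$.

Condition (2) then corresponds to $\mathcal L(\mathcal C,\mathbf L)\le\mathcal L$ on the unit ball. Levels below $\lambda_1$ bring no gain in the rates of Wang et al., where $\mathcal L/n$ is added to $L\ge L_{\max}/n$.

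**Theorem 3.** *Let*

$$B^*:=\min_{\tau\ge\operatorname{tr}\Lambda}\Big\{\frac{T\tau}{\mathcal L}+\Gamma_\tau(\Lambda)\Big\}.$$

*Algorithm 2 sends at most $CB^*$ bits in expectation on every instance. Conversely, suppose that the node knows the whole instance in advance and the server knows $\Lambda,\mathcal L,T$. Any stream compressor satisfying (2) on all instances has worst-case expected length at least $B^*/12$.*

## 5 A Distributed Method without Smoothness Matrices

**Assumption 1.** Each $f_i$ is convex, nonnegative and $L_{\max}$-smooth. The function $f$ is $L$-smooth and $\mu$-strongly convex, with $L_{\max}/n\le L\le L_{\max}$. The regularizer is closed, convex and nonnegative. A bound $F_0\ge F(x^0)$ with $0<F_0<\infty$ is known.

The smallest valid constants always satisfy the inequalities on $L$. We combine the shifts of DIANA with the negative momentum of Katyusha (Allen-Zhu, 2017), in a loopless form close to ANITA (Li, 2021). The variance follows a fixed schedule, and the number of bits adapts to it. For $\theta\in(0,\frac12]$, set

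$$q=\frac{L_{\max}}{nL},\qquad p=\min\Big\{\frac q4,\frac{\mu}{320\theta^2L}\Big\},\qquad\alpha=\frac{4p}q,$$

$$\rho=p\theta,\qquad\eta=\frac\rho\mu,\qquad\sigma_k^2=\frac{nqF_0}{\eta(1+\rho)^k}.$$

> **Algorithm 3: Accelerated DIANA with stream compression**
>
> Start with $v^0=w^0=x^0$, $u_i^0=0$, and independent stream compressors at the nodes. For $k=0,1,\dots$:
>
> 1. The server selects each node independently with probability $q$, and sends it $x^k=\theta v^k+(1-\theta)w^k$.
> 2. A selected node compresses $(\nabla f_i(x^k)-u_i^k)/\sigma_k$. Let $\Delta_i^k$ be $\sigma_k$ times the output. For the other nodes, $\Delta_i^k=0$.
> 3. Set $g^k=\frac1n\sum_i(u_i^k+\Delta_i^k/q)$ and $u_i^{k+1}=u_i^k+\alpha\Delta_i^k$.
> 4. Set $v^{k+1}=\arg\min_v\big\{\langle g^k,v\rangle+R(v)+\frac\mu2\|v-x^k\|^2+\frac1{2\eta}\|v-v^k\|^2\big\}$.
> 5. Set $y^k=\theta v^{k+1}+(1-\theta)w^k$. Let $w^{k+1}=y^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise.

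**Theorem 4.** *Let Assumption 1 hold, let the compressors be $\ell$-competitive, and let $0<\varepsilon\le\frac12$. After*

$$K=\big\lceil10\rho^{-1}\log\tfrac1\varepsilon\big\rceil=O\Big(\Big(\frac n\theta+\frac{\theta L}\mu\Big)\log\frac1\varepsilon\Big)$$

*iterations, $\mathbb EF(w^K)-F^*\le\varepsilon F_0$. For all smoothness matrices $\mathbf M_i$ of $f_i$ in the domain of $\ell$, and all $\tau\ge\max\{L_{\max},\max_i\operatorname{tr}\mathbf M_i\}$, the expected total number of uplink bits is*

$$O\Big(\Big(\frac{nd}\theta+\frac{\theta\tau}\mu\Big)\log\frac1\varepsilon+\sum_{i=1}^n\ell(\mathbf M_i)\Big).$$

The last two rows of Table 1 follow from Algorithm 2 and $\mathbf M_i=\mathbf L_i^{(\tau)}$. With $\theta=\frac12$, the bound holds for the best $\tau$ in hindsight. The accelerated row uses $\theta=\min\{\frac12,\sqrt{nd\mu/\tau}\}$, so it requires choosing the scalar $\tau$. The choice $\tau=dL_{\max}$ has no one-time cost and recovers the ADIANA rate, now in bits.

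For example, suppose that $\lambda_j(\mathbf L_i)\le2^{1-j}L_{\max}+\mu$ and $L_{\max}/\mu=nd$. With $\tau=4L_{\max}+2d\mu$ we have $\Gamma_\tau(\mathbf L_i)=O(d\log^2d)$. The total is $\widetilde O(nd)$ bits, against $\widetilde O(nd^{3/2})$ floats for ADIANA.

## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
- M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- A. György, G. Neu. Near-optimal rates for limited-delay universal lossy source coding. IEEE Trans. Inf. Theory, 2014.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.
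- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
- Z. Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. Preprint, 2021.
- Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
- T. Linder, G. Lugosi. A zero-delay sequential scheme for lossy coding of individual sequences. IEEE Trans. Inf. Theory, 2001.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. Preprint, 2019.
- C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
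- M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. arXiv:2102.07245, 2021.
- M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. Information and Inference, 2022.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.
- V. Vovk. Derandomizing stochastic prediction strategies. Machine Learning, 1999.
- B. Wang, M. Safaryan, P. Richtárik. Theoretically better and numerically faster distributed optimization with smoothness-aware quantization techniques. NeurIPS, 2022. arXiv:2106.03524.
- T. Weissman, N. Merhav. On limited-delay lossy coding and filtering of individual sequences. IEEE Trans. Inf. Theory, 2002.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.
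- Z. Zukerman, B. Hamoud, K. Y. Levy. Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning. ICML, 2025.

# Appendix

## A Conclusions and Limitations

Up to a constant factor, the savings of smoothness-aware compression come from the existence of a good smoothness matrix. Nobody has to know it. The following limitations remain.

- The constants are large, and we report no experiments. Sending a known matrix may still be better in practice.
- Algorithm 1 is not efficient. Algorithm 2 is, but its guarantee does not improve for special eigenvectors.
- We use shared randomness and count only the uplink. The server still keeps a state for each node.
- Theorem 3 concerns unbiased compression of a stream, and is not a lower bound for problem (1). CORE correlates the errors of different nodes and can beat Theorem 4 when $n$ is small.

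## B Proofs for Section 3: Removing the Advice

Let $\Pi$ denote the words sent together with the shared randomness. We use two standard facts.

First, if a random instance $X$ is independent of the shared randomness, then $I(X;\Pi)$ is at most the expected total length. This is the entropy bound for prefix codes.

Second, if $g$ is a standard Gaussian vector or a uniform sign vector, then

$$\mathbb E\big\|\mathbb E[g\mid\Pi]\big\|^2\le2I(g;\Pi).\tag{7}$$

Indeed, $\ln\mathbb Ee^{\langle m,g\rangle}\le\|m\|^2/2$. By the Donsker–Varadhan inequality, a posterior with mean $m$ therefore has relative entropy at least $\|m\|^2/2$ (compare Russo and Zou, 2016).

### B.1 Proof of Lemma 1

We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) in the following form. Every nonempty bounded $S\subset\mathbb R^d$ has subsets $S_m$, $m\ge0$, with $1\le|S_m|\le2^{2^m}$ and

$$\sup_{z\in S}\sum_{m\ge0}2^{m/2}\operatorname{dist}(z,S_m)\le C\,\mathbb E\sup_{z\in S}\langle g,z\rangle,\qquad g\sim\mathcal N(0,\mathbf I).\tag{8}$$

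For each integer $k\ge0$, let $Z_k=\{z:1+b_a(z)\le4^k\}$.

*Covering.* Choose the input uniformly among $M$ points of $Z_k$ with pairwise distances greater than 4. By Markov's inequality, the point nearest to $\hat z$ is the input with probability at least $3/4$. Fano's inequality gives $\frac34\log M\le4^k$. A maximal such set of centers $c$ therefore covers $Z_k$ by at most $2^{2\cdot4^k}$ pieces $S=\{z\in Z_k:\|z-c\|\le4\}$.

*Width of a piece.* Let $z(g)$ maximize $\langle g,z\rangle$ over a finite subset of $S$, and compress it. Then $\mathbb E\|\hat z-c\|^2\le17$. Unbiasedness and (7) give

$$\mathbb E\langle g,z(g)\rangle=\mathbb E\langle g,\hat z-c\rangle=\mathbb E\big\langle\mathbb E[g\mid\Pi],\hat z-c\big\rangle\le\sqrt{34}\cdot2^k.$$

Taking the supremum over finite subsets, the right side of (8) is at most $C2^k$.

*The code.* Let $Y_a$ be the union of all sets $S_m$, over all $k$ and all pieces. A point is named by $k$ in unary, its piece, $m$ in unary, and its position in $S_m$. The name has length at most $C4^k+2^{m+1}$.

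Fix $z$ and the least $k$ with $z\in Z_k$, so that $4^k\le4B$. Take a piece containing $z$ and put $e_m=\operatorname{dist}(z,S_m)$. Let $m(j)$ be the least $m$ with $4^je_m^2\le2^m$. Then

$$r_j^a(z)\le C4^k+3\cdot2^{m(j)}.$$

If $m(j)=m\ge1$, then $2^{-j}<2^{-(m-1)/2}e_{m-1}$. The sum of $2^{-j}$ over all such $j$ is at most twice this bound. Hence

$$\sum_{j:\,m(j)\ge1}2^{-j}2^{m(j)}\le4\sum_{m\ge1}2^{(m-1)/2}e_{m-1}\le C2^k.$$

The last two displays give $G_J^a(z)\le C(4^k+2^{J+k})$, which is (3). ∎

### B.2 Proof of Theorem 1

Condition on the past and on $(z,a)=(z_t,a_t)$. Let $\pi$ be the distribution after step 1, and omit the argument $z$. We have $G_{j+1}\le2G_j$. Also $G_j\le G_j^{a'}+2\log(1/\pi(a'))$ for any $a'$ in the support of $\pi$. Thus $G_j=O(2^j)$ as $j\to\infty$, and $J$ exists.

**The subroutine.** The accepted position is geometric with mean $2^{r_j}$, so it costs at most $2r_j+1$ bits in expectation. The accepted state has law $\nu(a')=\pi(a')2^{r_j-r_j^{a'}}$, and

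$$\mathbb E_{a'\sim\nu}\,r_j^{a'}=r_j-\mathrm{KL}(\nu\|\pi)\le r_j.$$

Therefore $\mathrm{Approx}(j)$ satisfies

$$\mathbb E[\text{bits}]\le3r_j+1,\qquad\mathbb E\|y-z\|^2\le4^{-j}r_j.\tag{9}$$

**Unbiasedness and variance.** Regard all $y_j$, $j\ge J$, as drawn in advance and independently of $N$. Since $r_j\le2^{j-J}G_J$, (9) gives $\sum_j\mathbb E\|y_j-z\|<\infty$. Averaging over $N$ alone, almost surely,

$$\mathbb E[\hat z\mid(y_j)]=y_J+\sum_{j\ge J}(y_{j+1}-y_j)=z.$$

The conditional variance is at most the second moment about $y_J$. Thus

$$\mathbb E\|\hat z-z\|^2\le\sum_{j\ge J}2^{j+1-J}\cdot2\big(4^{-j}r_j+4^{-j-1}r_{j+1}\big)\le6\cdot4^{-J}G_J\le1.$$

**Cost of a round.** For $s\ge0$ we have $\mathbb Er_{N+s}=\frac12G_{J+s}$ and $\mathbb Er_{N'+s}=\frac12G_{J-1+s}$. By (9), the expected length of the round is at most

$$J+4+3r_J+\tfrac32(G_J+G_{J+1}+G_{J+3})\le J+4+20G_J\le5\cdot4^J.\tag{10}$$

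**Progress.** For all $u,v\in\mathbb R^d$, the inequality $\|x+x'\|^2\le4\|x\|^2+\frac43\|x'\|^2$ gives

$$r_j^a(u)\le r_{j+1}^a(v)+\tfrac43\,4^j\|u-v\|^2.$$

This holds for every state, and hence also for the mixture $r_j$. Given $N'=j$, step 6 changes $\log\pi(a)$ by

$$X:=r_{j+1}(y)-r_{j+1}^a(y)\ge r_j(z)-r_{j+2}^a(z)-\tfrac{20}3\,4^j\|y-z\|^2.$$

Apply (9) at scale $j+4$, average over $j$, and use $G_{J+3}\le16G_{J-1}$:

$$\mathbb EX\ge\tfrac12\big(G_{J-1}-G^a_{J+1}-\tfrac{20}3\,4^{-4}G_{J+3}\big)\ge\tfrac14G_{J-1}-\tfrac12G^a_{J+1}.$$

Minimality of $J$ gives $G_{J-1}\ge(4^J-4)/24$, which is trivial for $J=1$. By (3) and Young's inequality,

$$\mathbb EX\ge\frac{4^J}{200}-C\big(1+b_a(z)\big).$$

**Summation.** Let $\pi_t$ be the distribution at the end of round $t$, and let $\phi_t=-\log\pi_t(a_t)\ge0$, so that $\phi_0=0$. Since $(\pi_{t-1}P)(a_t)\ge\pi_{t-1}(a_{t-1})2^{-\ell(a_t|a_{t-1})}$, we obtain

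$$\mathbb E\phi_t+\frac{\mathbb E4^{J_t}}{200}\le\mathbb E\phi_{t-1}+\mathbb E\,\ell(a_t|a_{t-1})+C\,\mathbb E\big[1+b_{a_t}(z_t)\big].$$

If the bound in the theorem is finite, then by induction so are all these terms. Sum over $t$ and apply (10). ∎

## C Proofs for Section 4: Quantization without Smoothness Matrices

### C.1 Proof of Lemma 2

Work in the eigenbasis $e_1,\dots,e_d$ of $\mathbf N$. Put $p_j=\mathbf N_{jj}/\operatorname{tr}\mathbf N$ and $c=\sum_jz_j^2/p_j=\operatorname{tr}\mathbf N\|z\|^2_{\mathbf N^{-1}}$. The node sends $s=\max\{1,\lceil\sqrt c\rceil\}$ in unary.

The two sides then draw shared independent indices $j_1,\dots,j_{2s^2}$ from $p$. The node rounds $z_{j_l}/(sp_{j_l})$ without bias to an adjacent integer $k_l$, and sends its sign and its magnitude in unary. The server outputs $\frac1{2s}\sum_lk_le_{j_l}$.

This output has mean $z$. Since $\mathbb Ek_l^2\le c/s^2+\frac14\le\frac54$, its variance is at most $\frac58$. The expected length is $O(s^2)=O(1+c)$. ∎

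### C.2 Proof of Theorem 2

Step 4 uses fresh randomness, so (2) follows from Lemma 2.

**One update.** An eigenvalue $v$ of $\mathbf V$ contributes at most $4/d$ to $\operatorname{tr}\mathbf H^{-1}$ if $v\le4$. Otherwise it contributes at most $\sqrt v/\psi\le2(\sqrt v-1)/\psi$. Hence $\operatorname{tr}\mathbf H^{-1}\le6$.

Since $\|w\|_{\mathbf H}^2=d$, the integers describing $\hat w$ have squares summing to at most $400d$. They take $O(d)$ bits in signed unary. Moreover,

$$0.95\sqrt d\le\|\hat w\|_{\mathbf H}\le\sqrt d,\qquad\|\hat w-w\|^2\le\frac6{400}.$$

In particular $\|\hat w\|^2_{\mathbf V^{-1}}\le1$, so $\mathbf V':=\mathbf V+\hat w\hat w^\top\preceq2\mathbf V$. The determinant lemma, concavity of $\psi$ and operator monotonicity of the square root give

$$\ln\frac{\det\mathbf V'}{\det\mathbf V}\ge\tfrac12\|\hat w\|^2_{\mathbf V^{-1}},\qquad\psi(\mathbf V')-\psi(\mathbf V)\ge\tfrac12\|\hat w\|^2_{\mathbf V'^{-1/2}}\ge\tfrac1{2\sqrt2}\|\hat w\|^2_{\mathbf V^{-1/2}}.$$

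Thus each update increases $\Psi:=d\ln\det\mathbf V+\psi^2$ by at least $\frac12\|\hat w\|_{\mathbf H}^2\ge0.4d$. Initially $\Psi=0$.

**The number of updates.** Fix $\mathbf M$. Let $\mathbf A$ have the same eigenvectors, with eigenvalues $\max\{1,d\lambda_j(\mathbf M)/\operatorname{tr}\mathbf M\}$. Then

$$\mathbf A\succeq\mathbf I,\qquad\operatorname{tr}\mathbf A\le2d,\qquad d\ln\det\mathbf A\le\ell_*(\mathbf M),\qquad d\|u\|^2_{\mathbf A^{-1}}\le2c_{\mathbf M}(u).$$

After $m$ updates, $\mathbf V=\mathbf I+\mathbf G$ with $\mathbf G=\sum\hat w\hat w^\top$. Concavity and Cauchy–Schwarz give

$$\ln\det\mathbf V\le\ln\det(\mathbf A+\mathbf G)\le\ln\det\mathbf A+\operatorname{tr}(\mathbf A^{-1}\mathbf G),$$

$$\psi^2\le(\operatorname{tr}\mathbf G^{1/2})^2\le\operatorname{tr}\mathbf A\cdot\operatorname{tr}(\mathbf A^{-1}\mathbf G).$$

Therefore

$$0.4dm\le\Psi\le\ell_*(\mathbf M)+3d\sum\|\hat w\|^2_{\mathbf A^{-1}}\le\ell_*(\mathbf M)+12\sum c_{\mathbf M}(w)+0.09dm,$$

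and on every sample path

$$dm\le4\ell_*(\mathbf M)+40\sum c_{\mathbf M}(w).\tag{11}$$

Each pass that leaves $\bar\beta>0$ makes an update with $w=\sqrt\beta z$. In one round, these passes add at most $c_{\mathbf M}(z)$ to the sum in (11). Hence every round terminates, and its weights satisfy $\sum\beta=1$.

**Cost.** A pass makes an update with conditional probability $\beta h/d$. In each round, therefore,

$$\mathbb E\sum c_{\mathbf M}(w)=c_{\mathbf M}(z),\qquad\mathbb E\min h\le\mathbb E\sum\beta h=d\,\mathbb E[\text{number of updates}].$$

By Lemma 2, the final quantization costs at most $C(1+6\min h)$ bits in expectation. The flags announcing updates and the unary index cost $O(1)$ bits per update and per round. The expected total is thus at most $C(T+d\,\mathbb Em)$, and (11) gives (5). The claim on running time holds because every pass but the last in a round sends an update. ∎

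### C.3 Proof of Theorem 3

For the upper bound, apply Theorem 2 with $\mathbf M=\mathbf L^{(\tau)}$. Then $c_{\mathbf M}(z_t)\le\tau/\mathcal L$, and $\tau/\mathcal L\ge1$ absorbs the term $T$.

For the lower bound, let $B$ be the worst-case expected length.

**The cost of the rounds.** Take $\mathbf L=\Lambda$ and $z_t=\Lambda g_t/\sqrt{\mathcal L\operatorname{tr}\Lambda}$, with independent uniform sign vectors $g_t$. This is an instance, and $\|z_t\|\le1$, so $\mathbb E\|\hat z_t\|^2\le2$. Applying (7) to $(g_1,\dots,g_T)$ gives

$$T\sqrt{\operatorname{tr}\Lambda/\mathcal L}=\sum_t\mathbb E\langle g_t,\hat z_t\rangle\le\sqrt{2B}\sqrt{2T}.$$

Hence

$$T\operatorname{tr}\Lambda/\mathcal L\le4B.\tag{12}$$

This settles $d=1$, so assume $d\ge2$.

**An inequality on the sphere.** Let $\upsilon$ be the uniform law on the unit sphere of $\mathbb R^k$, $k\ge2$. We claim that any law $\nu$ on this sphere whose mean has norm $r$ satisfies

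$$\mathrm{KL}(\nu\|\upsilon)\ge\frac{k-1}2\log\frac1{1-r^2}.\tag{13}$$

This is a spherical counterpart of the uncertainty principle of Safaryan et al. (2022). The cases $r\in\{0,1\}$ are clear.

The function $x\mapsto\int e^{\langle x,u\rangle}d\upsilon(u)=:Z(\|x\|)$ equals its own Laplacian, so $Z''+(k-1)Z'/s=Z$. The tilted mean $m=Z'/Z$ increases from 0 to 1, and $m'=1-m^2-(k-1)m/s\ge0$. Thus $s\ge(k-1)m/(1-m^2)$. Choose $s$ with $m(s)=r$. In natural units, the Donsker–Varadhan inequality gives

$$\mathrm{KL}(\nu\|\upsilon)\ge sr-\ln Z(s)=\int_0^st\,m'(t)\,dt\ge\int_0^r\frac{(k-1)m}{1-m^2}\,dm,$$

which is (13).

**The cost of the eigenvectors.** Let $\mathbf L=\mathbf U\Lambda\mathbf U^\top$, where $\mathbf U$ is Haar distributed with columns $u_j$. For $j\le d/2$, use the input $\sqrt{\lambda_j/\mathcal L}\,u_j$ in $T_j$ rounds, where $\sum_jT_j=T$. Put $s_j=T_j\lambda_j/\mathcal L$.

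Suppose $s_j>0$. The errors are martingale differences, so a rescaled average $\hat u_j$ of these outputs satisfies $\mathbb E[\hat u_j\mid\mathbf U]=u_j$ and $\mathbb E\|\hat u_j\|^2\le1+1/s_j$. Let $m_j=\mathbb E[u_j\mid\Pi,u_1,\dots,u_{j-1}]$. Then $\mathbb E\langle m_j,\hat u_j\rangle=1$, and Cauchy–Schwarz gives $\mathbb E\|m_j\|^2\ge s_j/(1+s_j)$.

Given the earlier columns, $u_j$ is uniform on the unit sphere of a space of dimension $d-j+1$. The chain rule, (13) and Jensen's inequality yield

$$B\ge\sum_{j\le d/2}I(u_j;\Pi\mid u_1,\dots,u_{j-1})\ge\frac d4W,\qquad W:=\sum_{j\le d/2}\log(1+s_j).\tag{14}$$

**Allocating the rounds.** Assign the rounds one at a time, each to an index with the largest current value of $\delta_j=\lambda_j/(1+s_j)$. Let $\delta$ be the largest value at the end.

Each assignment raises $W$ by $\log(1+\delta_j/\mathcal L)\ge\delta_j/\mathcal L\ge\delta/\mathcal L$, because $\delta\le\delta_j\le\mathcal L$ at that time. At the end, $1+s_j\ge\lambda_j/\delta$ for all $j\le d/2$. Hence

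$$W\ge\frac{T\delta}{\mathcal L},\qquad W\ge\sum_{j\le d/2}\log_+\frac{\lambda_j}\delta.$$

Take $\tau=\max\{d\delta,2\operatorname{tr}\Lambda\}$. For $j>d/2$ we have $\lambda_j\le\operatorname{tr}\Lambda/j\le\tau/d$. By (12) and (14), $\Gamma_\tau(\Lambda)\le dW\le4B$ and $T\tau/\mathcal L\le8B$. Thus $B^*\le12B$. ∎

## D Proof for Section 5: The Distributed Method

We prove Theorem 4. Let $x^*$ solve (1). Put $s_i^k=\nabla f_i(x^k)-u_i^k$, $W_k=(1+\rho)^k$ and $\gamma=\theta\eta/(nq)$. The parameters satisfy

$$\gamma L_{\max}=\theta\eta L\le\tfrac1{320},\qquad\gamma\sigma_0^2=\theta F_0,\qquad\alpha\le1,\qquad\rho\le p\le\tfrac14.$$

Define

$$D_k=\mathbb E\big[D_f(y^k,x^k)+D_f(w^k,x^k)\big],\qquad\mathcal D=\sum_{k<K}W_kD_k.$$

### D.1 The shifts

Let $c_1,\dots,c_n$ be nonnegative quadratic forms such that, for all $x,y$,

$$c_i(\nabla f_i(y)-\nabla f_i(x))\le2\tau'D_{f_i}(y,x),\qquad c_i(\nabla f_i(x))\le2\tau'f_i(x),\qquad c_i(x)\le d'\|x\|^2.$$

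By the standard inequalities for smooth convex nonnegative functions, this holds in two cases:

- $c_i=\|\cdot\|^2$, with $(\tau',d')=(L_{\max},1)$;
- $c_i=c_{\mathbf M_i}$, with $(\tau',d')=(\tau,d)$, because the matrix inverted in (4) is also a smoothness matrix.

We claim that

$$\Sigma_c:=\sum_{k<K}\frac{W_k}n\sum_i\mathbb Ec_i(s_i^k)\le\frac{2\tau'F_0}p+40\tau'\mathcal D+10\alpha d'\sigma_0^2K.\tag{15}$$

Let $e_k=\frac1n\sum_i\mathbb Ec_i(u_i^k-\nabla f_i(w^k))$. Convexity, (2) and $\alpha q=4p$ give

$$\tilde e_k:=\frac1n\sum_i\mathbb Ec_i(u_i^{k+1}-\nabla f_i(w^k))\le(1-4p)e_k+8p\tau'D_k+4p\alpha d'\sigma_k^2.$$

Comparing both gradients with $\nabla f_i(x^k)$ shows that the average of $\mathbb Ec_i(\nabla f_i(y^k)-\nabla f_i(w^k))$ is at most $4\tau'D_k$. Accounting for the coin in step 5,

$$e_{k+1}\le(1+p)\tilde e_k+8p\tau'D_k\le(1-3p)e_k+18p\tau'D_k+5p\alpha d'\sigma_k^2.$$

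Multiply by $W_{k+1}$ and sum. Using $(1+\rho)(1-3p)\le1-2p$, $W_{k+1}\le2W_k$ and $e_0\le2\tau'F_0$, we get

$$\sum_{k<K}W_ke_k\le\frac{\tau'F_0}p+18\tau'\mathcal D+5\alpha d'\sigma_0^2K.$$

Since $\frac1n\sum_i\mathbb Ec_i(s_i^k)\le2e_k+4\tau'D_k$, (15) follows.

### D.2 Convergence

Omit $k$, and write $v^+=v^{k+1}$ and $\xi=g-\nabla f(x)$. Let $l$ be the linearization of $f$ at $x$. Since $y-x=\theta(v^+-v)$, smoothness of $f$ and convexity of $R$ give

$$F(y)+D_f(y,x)+(1-\theta)D_f(w,x)\le(1-\theta)F(w)+\theta\big[l(v^+)+R(v^+)+L\theta\|v^+-v\|^2\big].$$

Strong convexity of $f$ and of the objective in step 4 give

$$l(v^+)+R(v^+)\le F^*+\langle\xi,x^*-v^+\rangle+\frac{\|v-x^*\|^2-(1+\rho)\|v^+-x^*\|^2-\|v^+-v\|^2}{2\eta}.$$

We have $\mathbb E\langle\xi,x^*-v\rangle=0$ and $\langle\xi,v-v^+\rangle\le\eta\|\xi\|^2+\|v^+-v\|^2/(4\eta)$. As $L\theta\le1/(4\eta)$, the terms in $\|v^+-v\|^2$ have a nonpositive sum. Conditional independence of the nodes gives

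$$\mathbb E\|\xi\|^2\le\frac1{nq}\Big(\sigma_k^2+\frac1n\sum_i\mathbb E\|s_i^k\|^2\Big).$$

Define

$$\Phi_k=\mathbb E\Big[\frac{F(w^k)-F^*}p+\frac{\theta(1+\rho)}{2\eta}\|v^k-x^*\|^2\Big].$$

Combining these bounds with $1-p\theta\le1/(1+\rho)$ and $\theta\le\frac12$,

$$\Phi_{k+1}+\frac{D_k}2\le\frac{\Phi_k}{1+\rho}+\gamma\Big(\sigma_k^2+\frac1n\sum_i\mathbb E\|s_i^k\|^2\Big).$$

Strong convexity also gives $\Phi_0\le3F_0/p$. Multiply by $W_{k+1}$, sum, and apply (15) with $c_i=\|\cdot\|^2$. Since $80\gamma L_{\max}\le\frac14$, we obtain

$$W_K\Phi_K+\frac{\mathcal D}4\le\frac{F_0}p(4+22\rho K).\tag{16}$$

For $\rho K\ge10\log\frac1\varepsilon\ge10$, this yields

$$\mathbb EF(w^K)-F^*\le(4+22\rho K)2^{-\rho K}F_0\le2^{-\rho K/10}F_0\le\varepsilon F_0.$$

The bound on $K$ follows from $1/\rho=\max\{4/(q\theta),320\theta L/\mu\}$ and $q\ge1/n$.

### D.3 Communication

The selections of nodes are independent of all other randomness. Condition on them, apply (5) at each node, and average. The vector $s_i^k$ is independent of the selection in iteration $k$. With $c_i=c_{\mathbf M_i}$, the expected total is therefore at most

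$$C\Big(nqK+\sum_i\ell(\mathbf M_i)+\frac{nq}{\sigma_0^2}\Sigma_c\Big).$$

Now $nq/\sigma_0^2=\eta/F_0$, $\eta/p=\theta/\mu$ and $q\alpha=4\rho/\theta$. By (15) and (16),

$$\frac{nq}{\sigma_0^2}\Sigma_c\le C\,\frac{\theta\tau}\mu(1+\rho K)+\frac{40nd}\theta\,\rho K,\qquad nqK\le C\Big(\frac n\theta+\frac{\theta L_{\max}}\mu\Big)\rho K.$$

Since $\rho K=O(\log\frac1\varepsilon)$ and $L_{\max}\le\tau$, the theorem follows. ∎
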